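# An Elementary Proof of the Residual Bounds for Tensor Matched Subspace Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Liu, and Sun bounded the energy of a randomly sampled tensor outside a given tensor subspace. Their proof, like the earlier proofs for vectors, imports three concentration theorems, one of which is the noncommutative Bernstein inequality. We give a short proof that imports none. It applies Taylor's formula and Markov's inequality to one second-derivative estimate, used for matrices of sizes 1, 2, and $d$, where $d$ is the real dimension of the subspace. A single argument covers tubal and elementwise sampling, for the t-product and the L-product, with no loss in the constants or the probability. The tubal bound is proved with the factor added in the authors' revised version, and an example shows that it is false without that factor.

**Index Terms**

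Matched subspace detection, residual energy, coherence, t-product, trace exponential.

## I. INTRODUCTION

Deciding whether a partly observed signal belongs to a known subspace is a basic step in network monitoring and in adaptive low-rank completion [3, 4]. The usual statistic is the least-squares residual on the observed entries. Balzano, Recht, and Nowak [3] bounded it for vectors. Krishnamurthy and Singh [4] sharpened the bound using the scalar, vector, and matrix Bernstein inequalities, and theirs is the simplest proof we know of a bound of this strength.

In [1], Li, Liu, and Sun carry this argument over to tensors, deriving four theorems from ten lemmas and the same three inequalities. Their revision [2] merges the four theorems into two and corrects the tubal bound. In these proofs the hardest step is imported: the usual proofs of the matrix Bernstein inequality rest on the Golden–Thompson inequality or on Lieb's concavity theorem [5, 6]. Exchangeable pairs give another route to matrix concentration [7].

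Two observations make these tools unnecessary here.

- Only a lower bound on the sampled Gram matrix is needed. When a positive semidefinite matrix is subtracted, the trace exponential and the magnitude of its slope both decrease. Its Taylor remainder is therefore controlled by their initial values.
- Two vectors lie in a plane, and a plane can be represented by traceless symmetric $2\times2$ matrices. The same second-derivative estimate therefore handles sums of vectors, with no dependence on their dimension.

We keep the reduction of the residual to three sums from [3], and we replace the machinery that bounds those sums. The trace exponential as a potential is due to Ahlswede and Winter [5], and the hyperbolic cosine argument for vectors is that of Pinelis [8]. The second-derivative estimate is known from optimization; see [9] and [10, Proposition 3.1]. Everything we use from these sources is proved below.

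Section II fixes the notation. Section III proves the residual bound and specializes it to the t-product. Section IV treats detection and gives the counterexample, and Section V treats other transforms. The two lemmas are proved in the Appendix.

## II. NOTATIONS AND PRELIMINARIES

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\preceq$ for the positive semidefinite order. Tensors are denoted by calligraphic letters.

**Fourier slices:** For $\mathcal A\in\mathbb R^{n_1\times n_2\times n_3}$, let $\hat{\mathcal A}^{(k)}$ be the $k$th frontal slice after taking the discrete Fourier transform of every tube $\mathcal A(i,j,:)$. Then $\|\mathcal A\|^2=n_3^{-1}\sum_k\|\hat{\mathcal A}^{(k)}\|^2$. The t-product $*$ multiplies corresponding slices, and $\dagger$ takes their conjugate transposes.

**Definition 1** (Tensor subspace [1]). Let $\mathcal U\in\mathbb R^{n_1\times n_2\times n_3}$ with $\mathcal U^\dagger*\mathcal U$ invertible. The subspace $S=\{\mathcal U*\mathcal C:\mathcal C\in\mathbb R^{n_2\times1\times n_3}\}$ has real dimension $n_2n_3$. Its orthogonal projection is $\mathcal P=\mathcal U*(\mathcal U^\dagger*\mathcal U)^{-1}*\mathcal U^\dagger$.

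**Definition 2** (Coherence). Let $\mathcal E_j$ be the tensor column with a single 1, at position $(j,1,1)$. The coherence used in [1] and its slicewise variant (compare [11]) are
$$
\mu(S)=\frac{n_1}{n_2}\max_j\|\mathcal P*\mathcal E_j\|^2=\frac{n_1}{n_2}\max_j\frac1{n_3}\sum_k\hat{\mathcal P}^{(k)}_{jj},
\qquad
\mu_{\max}(S)=\frac{n_1}{n_2}\max_{j,k}\hat{\mathcal P}^{(k)}_{jj}.
$$
Thus $\mu(S)\le\mu_{\max}(S)\le n_3\mu(S)$.

**Definition 3** (Potential). For a number, a vector, or a symmetric matrix $s$, define $\lambda(s)$ and $F(s)$ as follows.

| $s$ | $\lambda(s)$ | $F(s)$ | $F(0)$ |
|---|---|---|---|
| number | $s$ | $e^s$ | $1$ |
| vector | $\lVert s\rVert$ | $2\cosh\lVert s\rVert$ | $2$ |
| symmetric $d\times d$ matrix | largest eigenvalue | $\operatorname{tr}e^s$ | $d$ |

In each case $F$ is smooth, and $F(\theta s)\ge e^{\theta\lambda(s)}$ for $\theta\ge0$.

## III. PROBLEM STATEMENT AND MAIN THEOREMS

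### A. Problem Statement

Tubes and single entries are both blocks of coordinates, so we treat them together. Partition the coordinates of $\mathbb R^N$ into $n$ blocks, and write $x_j$ for the $j$th block of $x$. Let $S\subset\mathbb R^N$ be a subspace of dimension $d\ge1$, and let $K$ be any number such that
$$
n\|x_j\|^2\le K\|x\|^2\qquad\text{for all }x\in S,\ j\in[n].\tag{1}
$$
Averaging over $j$ shows that $K\ge1$.

Let $\Omega$ be a list of $m$ independent uniform indices in $[n]$. The vector $x_\Omega$ stacks the corresponding blocks, repeats included. For a signal $v$, the sampled residual energy is
$$
R=\min_{x\in S}\|v_\Omega-x_\Omega\|^2=\|v_\Omega-P_{S_\Omega}v_\Omega\|^2,
$$
where $P_{S_\Omega}$ projects orthogonally onto $\{x_\Omega:x\in S\}$. This is the statistic of [1, 2]. The inverse in their formula for $P_{S_\Omega}$ exists exactly when $x\mapsto x_\Omega$ is injective on $S$.

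Let $y$ be the component of $v$ orthogonal to $S$. If $y=0$ then $R=0$, so assume $y\neq0$. For $0<\delta<1$, put
$$
\ell=\ln\frac1\delta,\qquad \nu=\frac{n\max_j\|y_j\|^2}{\|y\|^2}-1,
$$
$$
\alpha=\sqrt{\frac{2\nu\ell}{m}}+\frac{2\nu\ell}{3m},\qquad
\beta=\bigl(1+2\sqrt\ell\bigr)^2,\qquad
\gamma=\sqrt{\frac{8K}{3m}\ln\frac{2d}{\delta}}.
$$
The sample-size condition below says that $\gamma<1$, which [1, 2] also require (see their Lemma 3).

### B. Main Theorem under Block Sampling

**Theorem 1.** *Let $m>\frac83K\ln\frac{2d}\delta$. With probability at least $1-4\delta$, the map $x\mapsto x_\Omega$ is injective on $S$ and*
$$
\frac{m(1-\alpha)-K\frac{\beta}{1-\gamma}}{n}\,\|y\|^2\;\le\;R\;\le\;(1+\alpha)\frac mn\,\|y\|^2.\tag{2}
$$

*Proof:* We use two lemmas, both proved in the Appendix.

**Lemma 1.** *For real symmetric matrices $A$ and $X$, the function $\psi(t)=\operatorname{tr}e^{A+tX}$ satisfies*
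$$
\psi'(t)=\operatorname{tr}\bigl(Xe^{A+tX}\bigr),\qquad 0\le\psi''(t)\le\operatorname{tr}\bigl(X^2e^{A+tX}\bigr).
$$

**Lemma 2.** *Let $X$ be a zero-mean random number, vector, or symmetric matrix with finitely many values. Suppose that $\sigma,M>0$ and*
$$
\mathbb E\,\partial_t^2F(s+tX)\le\sigma^2e^{Mt}F(s)\qquad\text{for all }s\text{ and all }t\ge0.\tag{3}
$$
*Then, for independent copies $X_1,\dots,X_m$ and any $u>0$,*
$$
\mathbb P\Bigl[\lambda(X_1+\dots+X_m)>\sigma\sqrt{2mu}+Mu/3\Bigr]\le F(0)e^{-u}.
$$

We may assume that $\|y\|=1$ and $\delta<1/4$, so that $\ell>\ln4>1$. Let the columns of $U$ be an orthonormal basis of $S$, and let $U_j$ be its $j$th block of rows. Set
$$
q_j=n\|y_j\|^2,\qquad b_j=nU_j^Ty_j,\qquad G_j=nU_j^TU_j.
$$
For uniform $j$, their means are $1$, $U^Ty=0$, and $I$. By (1) and the definition of $\nu$,
$$
0\le q_j\le1+\nu,\qquad 0\preceq G_j\preceq KI,\qquad \|b_j\|^2\le Kq_j.
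$$
Let $q$, $b$, and $G$ be their sums over $\Omega$. Since $v-y\in S$,
$$
nR=\min_{z\in\mathbb R^d}n\|(y-Uz)_\Omega\|^2=\min_{z\in\mathbb R^d}\bigl(q-2b^Tz+z^TGz\bigr).\tag{4}
$$
We check (3) for each sum.

*Numbers.* If $\nu=0$, then $q=m$. Otherwise take $X=\pm(q_j-1)$. Then $\mathbb EX^2=\mathbb Eq_j^2-1\le\nu$ and $\partial_t^2F(s+tX)=X^2e^{tX}F(s)$. So (3) holds with $\sigma^2=\nu$, where $M=\nu$ for the plus sign and $M=1$ for the minus sign. Except with probability $2\delta$,
$$
m-\sqrt{2m\nu\ell}-\ell/3\;\le\;q\;\le\;m+\sqrt{2m\nu\ell}+\nu\ell/3.\tag{5}
$$

*Vectors.* Take $X=b_j$. For fixed $s$ and $j$, choose orthonormal coordinates in a plane containing $s$ and $X$, adding a zero coordinate if $d=1$. On this plane define
$$
H(z)=\begin{pmatrix}z_1&z_2\\z_2&-z_1\end{pmatrix}.
$$
This matrix has eigenvalues $\pm\|z\|$, so $F(s+tX)=\operatorname{tr}e^{H(s)+tH(X)}$ and $H(X)^2=\|X\|^2I$. Lemma 1 and the triangle inequality give
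$$
\partial_t^2F(s+tX)\le\|X\|^2F(s+tX)\le\|X\|^2e^{t\|X\|}F(s).
$$
So (3) holds with $\sigma^2=K$ and $M=\sqrt{K(1+\nu)}$. Put $\ell'=\ell+\ln2\le3\ell/2$. Except with probability $2e^{-\ell'}=\delta$,
$$
\|b\|\le\sqrt{2mK\ell'}+\tfrac13\ell'\sqrt{K(1+\nu)}.\tag{6}
$$

*Matrices.* Take $X=I-G_j$. Since $G_j^2\preceq KG_j$, we have $X^2\preceq I+(K-1)G_j$. By Lemma 1, $h(t)=\operatorname{tr}e^{s-tG_j}$ satisfies $h'\le0\le h''$, so both $h$ and $-h'$ are nonincreasing. Using Lemma 1 again,
$$
\partial_t^2F(s+tX)\le e^t\bigl[h(t)-(K-1)h'(t)\bigr]\le e^t\bigl[\operatorname{tr}e^s+(K-1)\operatorname{tr}(G_je^s)\bigr].
$$
The right side has mean $Ke^tF(s)$, so (3) holds with $\sigma^2=K$ and $M=1$. Take $u=\ln(2d/\delta)=3m\gamma^2/(8K)$. Then
$$
\sqrt{2mKu}+u/3\le\Bigl(\tfrac{\sqrt3}2+\tfrac18\Bigr)\gamma m<\gamma m.
$$
Except with probability $\delta/2$,
$$
G\succeq(1-\gamma)mI.\tag{7}
$$

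*Conclusion.* With probability at least $1-4\delta$, all of (5)–(7) hold. Injectivity follows from (7). Taking $z=0$ in (4) gives $nR\le q\le(1+\alpha)m$, which is the upper bound.

Since $R\ge0$, we may assume that the lower bound in (2) is positive. Then $\alpha<1$ and $\beta<m$, so $2\nu\ell<m$ and $4\ell<m$. Hence $(1+\nu)\ell'\le9m/8$, and (6) gives
$$
\|b\|^2\le\bigl(\sqrt2+1/\sqrt8\bigr)^2mK\ell'=\tfrac{25}8mK\ell'.
$$
The minimum in (4) is $q-b^TG^{-1}b$. By (5), (7), and $K\ge1$,
$$
nR\ge q-\frac{\|b\|^2}{(1-\gamma)m}\ge m(1-\alpha)-\frac K{1-\gamma}\Bigl(\frac\ell3+\frac{25}8\ell'\Bigr).
$$
The last bracket is at most $4\ell+3\le\beta$. ∎

**Remark 1.** Theorem 1 also holds when $\Omega$ is a uniform set of $m\le n$ distinct indices, which covers the zero-filled convention of [1]. This follows from Hoeffding's comparison [12], whose coupling proof (see [13]) is short. Draw with replacement until a set $T$ of $m$ distinct indices has appeared. The set $T$ is uniform, and given $T$, each of the first $m$ draws is uniform on $T$. Thus a sum over $T$ is the conditional mean of the corresponding sum over those draws. Since $F$ is convex, Jensen's inequality preserves bound (8) in the proof of Lemma 2, the only step that uses independence.

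### C. Main Theorem under Tubal-sampling

Here the blocks are the tubes $\mathcal V(j,1,:)$ of a signal $\mathcal V\in\mathbb R^{n_1\times1\times n_3}$, and $y=\mathcal V-\mathcal P*\mathcal V$.

**Theorem 2.** *Under tubal-sampling, Theorem 1 holds with $n=n_1$, $d=n_2n_3$, and any $K\ge n_2\mu_{\max}(S)$. In particular, it holds with $K=n_2n_3\mu(S)$.*

*Proof:* For $\mathcal X\in S$, the vector $\hat{\mathcal X}^{(k)}$ is fixed by the orthogonal projection $\hat{\mathcal P}^{(k)}$. Cauchy–Schwarz gives $|\hat{\mathcal X}^{(k)}_j|^2\le\hat{\mathcal P}^{(k)}_{jj}\|\hat{\mathcal X}^{(k)}\|^2$. Summing over $k$ proves (1). ∎

The choice $K=n_2n_3\mu(S)$ gives [2, Corollary 1], the corrected form of [1, Theorem 1]. The choice $K=n_2\mu_{\max}(S)$ is at least as strong, and it gives the bound of [1, Theorem 1] with $\mu_{\max}$ in place of $\mu$. Section IV shows that $\mu$ itself cannot be used there.

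### D. Main Theorem under Elementwise-sampling

Now the blocks are single entries.

**Theorem 3.** *Under elementwise-sampling, Theorem 1 holds with $n=n_1n_3$, $d=n_2n_3$, and $K=n_2n_3\mu(S)$.*

*Proof:* For $\mathcal X\in S$,
$$
\mathcal X(j,1,1)^2=\langle\mathcal X,\mathcal P*\mathcal E_j\rangle^2\le\frac{n_2\mu(S)}{n_1}\|\mathcal X\|^2.
$$
The subspace $S$ is invariant under cyclic shifts of the third index. So the same bound holds for every entry, which is (1). ∎

This gives [1, Theorem 2] and [2, Corollary 2].

## IV. HYPOTHESIS TESTING

In the noiseless problem, one declares $\mathcal V\notin S$ when $R>0$. This test has no false alarms. By Theorem 1, it detects with probability at least $1-4\delta$ whenever $\gamma<1$ and the lower bound in (2) is positive. The next example shows that the choice $K=n_2\mu(S)$, made in [1, Theorem 1], is invalid for tubal-sampling.

**Example 1.** Let $n_1=n_3=n=10^4$ and $n_2=1$. Define a real tensor $\mathcal U$ by
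$$
\hat{\mathcal U}^{(1)}=\frac{(n-1,-1,\dots,-1)^T}{\sqrt{n(n-1)}},\qquad
\hat{\mathcal U}^{(k)}=\frac{(1,\dots,1)^T}{\sqrt n}\quad(k\ge2).
$$
Then $\mu(S)=2(n-1)/n<2$. Let every entry of $\mathcal V$ equal 1. Its only nonzero Fourier slice is the first, which is orthogonal to $\hat{\mathcal U}^{(1)}$. Hence $\mathcal V\perp S$ and $\alpha=0$.

Take $m=1000$, $\delta=0.1$, and $K=\mu(S)$. Then $\gamma<0.26$ and $\beta<17$, so (2) would give $R>0$ with probability at least $0.6$. However, the first tube is missed with probability at least $1-m/n=0.9$. On that event the sampled part of $\hat{\mathcal U}^{(1)}$ is a nonzero constant vector, so $R=0$.

## V. TENSOR SUBSPACES UNDER OTHER TRANSFORMS

Replace the Fourier transform by an invertible transform $L$ whose product and transpose preserve real tensors. Theorem 1 uses no tensor algebra, so only $K$ has to be identified.

### A. Tubal-sampling

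As in [1, 2], assume that $\|L(\mathbf a)\|^2=c\|\mathbf a\|^2$ for every tube $\mathbf a$. The proof of Theorem 2 applies unchanged and gives (1) for any $K\ge n_1\max_{j,k}L(\mathcal P)^{(k)}_{jj}$. In particular, we may take
$$
K=K_L:=n_1\max_j\sum_kL(\mathcal P)^{(k)}_{jj}.
$$

In [2], where our $c$ is written $c^2$, this number is $c^2n_2\mu(S)$. So (2) is [2, Theorem 1]. In [1] it is $n_2\mu(S_L)$, with the normalization used in the proof of Lemma 8 there. The bound of [1, Theorem 3] carries a further factor $c$ on the subtracted term, so it follows for $c\ge1$.

### B. Elementwise-sampling

For any such $L$, regard $S$ as a subspace of $\mathbb R^{n_1n_3}$ with Euclidean orthogonal projection $P$. Cauchy–Schwarz gives (1) with
$$
K=n_1n_3\max_i\|Pe_i\|^2.
$$
With this value, (2) is [2, Theorem 2], where $\|y\|^2$ is written as $\cos^2\theta$ times the tensor residual energy.

Under the norm assumption of Section V-A, an entry is no larger than its tube, so this $K$ is at most $n_3K_L=n_2n_3\mu(S_L)$. It is also at most $b_0n_2n_3\mu(S_L)$, where $b_0$ is the constant in [1, Eq. (34)]. The lower bound in (2) decreases in $K$ and in $\gamma$, so [1, Theorem 4] follows.

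## APPENDIX: PROOF OF LEMMAS

*Proof of Lemma 1:* Put $C=A+tX$. For $p\ge1$,
$$
(\operatorname{tr}C^p)'=p\operatorname{tr}(XC^{p-1}),\qquad
(\operatorname{tr}C^p)''=p\sum_{r=0}^{p-2}\operatorname{tr}(XC^rXC^{p-2-r}).
$$
Divide by $p!$ and sum over $p$. The first identity gives the formula for $\psi'$. In an orthonormal eigenbasis of $C$, with eigenvalues $\lambda_i$, the second gives
$$
\psi''(t)=\sum_{i,k}X_{ik}^2\,\frac{e^{\lambda_i}-e^{\lambda_k}}{\lambda_i-\lambda_k},
$$
where the quotient means $e^{\lambda_i}$ if $\lambda_i=\lambda_k$. The quotient is the average of the exponential between $\lambda_i$ and $\lambda_k$. It is therefore positive and, by convexity, at most $(e^{\lambda_i}+e^{\lambda_k})/2$. Since $X$ is symmetric,
$$
0\le\psi''(t)\le\sum_{i,k}X_{ik}^2e^{\lambda_i}=\operatorname{tr}(X^2e^C).\qquad\blacksquare
$$

*Proof of Lemma 2:* Let $0<\theta<3/M$. In Taylor's formula for $F(s+\theta X)$, the linear term has mean zero. By (3),
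$$
\frac{\mathbb EF(s+\theta X)}{F(s)}
\le1+\sigma^2\int_0^\theta(\theta-t)e^{Mt}\,dt
=1+\sigma^2\sum_{p\ge2}\frac{\theta^pM^{p-2}}{p!}
\le\exp\frac{\sigma^2\theta^2}{2(1-M\theta/3)},
$$
where we used $p!\ge2\cdot3^{p-2}$. Apply this to one summand of $Z=X_1+\dots+X_m$ at a time to get
$$
\mathbb EF(\theta Z)\le F(0)\exp\frac{m\sigma^2\theta^2}{2(1-M\theta/3)}.\tag{8}
$$
Choose $a=\sigma\sqrt{m/(2u)}$ and $\theta=1/(a+M/3)$. The exponent in (8) is then $\theta au$, and the threshold in the lemma is $\tau=2au+Mu/3$. Since $F(\theta Z)\ge e^{\theta\lambda(Z)}$, Markov's inequality gives
$$
\mathbb P[\lambda(Z)>\tau]\le F(0)e^{\theta au-\theta\tau}=F(0)e^{-u}.\qquad\blacksquare
$$
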